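\documentclass[aps,pra]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Inverse Ising problem with arbitrary finite-range couplings
on finitely presented groups}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the finitely presented groups on which the inverse Ising problem
with arbitrary finite-range couplings can be solved in closed form, by which we
mean in terms of differentially algebraic functions. They are exactly the
virtually free, or tree-like, groups. On these the Boltzmann factors are
algebraic functions of the correlations. On every other finitely presented
group, amenable or not, the entropy of the general multispin model of
sufficiently large range is not differentially algebraic. Fields and two-spin
couplings already produce this obstruction if the unit cell is large enough.
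We also show that the entropy of the nearest-neighbour model in a field is not
differentially algebraic on any regular tessellation of the hyperbolic plane.
\end{abstract}
\maketitle

\section{Introduction}

The inverse Ising problem asks for the couplings of a spin system given the
correlations conjugate to them. It is usually treated by approximations, such
as the expansion in small correlations \cite{sessak,nguyen}, and exact
solutions are rare. Gori and Trombettoni \cite{gt} gave one for chains with
arbitrary finite-range couplings: the entropy is a difference of two block
entropies, and the couplings are its derivatives. They proposed tree-like
systems as a possible extension and expected closed formulas to be unavailable
in higher dimensions. This raises the question of which geometries admit a
solution like theirs.

The known positive results rest on the factorization of Markov fields along a
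tree \cite{lauritzen,mastromatteo}. For finite graphical models the inverse
problem is always algebraic, and the maximum likelihood estimate is rational
exactly for chordal graphs \cite{gms}. On free and virtually free groups the
corresponding entropy is Bowen's $f$-invariant \cite{bowen,seward}.

To prove a negative result one needs a definition of closed form. A customary
and wide one is that of a differentially algebraic function \cite{gjmp}. Luo and
Tian \cite{lt1} recently proved that the nearest-neighbour free energy on
$\mathbb Z^d$, $d\ge2$, obeys no algebraic differential equation in the coupling
at any fixed field outside a countable set. For $d=2$ they extended this to
every nonzero field \cite{lt2}. Related results for the cubic lattice are in
\cite{tu,llqs}.

The argument of \cite{lt1,lt2} uses droplets whose volume grows faster than
their boundary. Such droplets exist only on amenable lattices. On hyperbolic
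lattices the boundary of a droplet is proportional to its volume, as on a tree,
and numerical work finds the critical behaviour of the exactly solvable Bethe
lattice \cite{rietman,krcmar}. To our knowledge it was not known whether closed
formulas exist there, or on a general nonamenable group.

In this paper we settle the question for all finitely presented groups. Our
main result, Theorem \ref{main}, says that all finite-range models have a
differentially algebraic entropy if and only if the group is virtually free.
The positive half adapts the known factorization. The negative half is new, and
it is a statement about the general model of large range, not about each
particular model. For the regular hyperbolic tessellations we go further and
treat the nearest-neighbour model in a field (Theorem \ref{hyp}).

The two proofs use different mechanisms. For Theorem \ref{main} we design
couplings which force a droplet to be a hill with a single peak, so that a path
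from its foot to its peak controls its size. The local encoding of height
functions on a finitely presented group is borrowed from symbolic dynamics
\cite{cohen}. Holes in the hill cannot be forbidden locally, and we cancel their
effect by a spin flip, as in the Fortuin--Kasteleyn representation. For Theorem
\ref{hyp} we use the irrationality of the isoperimetric constant computed in
\cite{hjl,hs}, together with the way in which that constant is approached.

In section \ref{notation} we define the problem and state the two theorems.
Section \ref{inversion} gives the inversion formula on tree-like lattices, and
section \ref{examples} illustrates both sides of the dichotomy. The negative
results are proved in sections \ref{hills} and \ref{hyperbolic}. Section
\ref{conclusions} contains our conclusions, and the Appendix collects the
standard facts we use.

\section{Notation and statement of the problem}\label{notation}

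Let $G$ be an infinite group with identity $e$ and a fixed finite generating
set. Sites $x,y\in G$ are adjacent if $x^{-1}y$ or its inverse is a generator.
We write $|x|$ for the graph distance from $e$ and $B_R=\{x:|x|\le R\}$. Each
site carries $\rho$ spins, so the spins $\sigma_i=\pm1$ are indexed by
$G\times\{1,\dots,\rho\}$, on which $G$ acts by left translation. For a finite
set $\mu$ of indices let $O_\mu=\prod_{i\in\mu}\sigma_i$, and let $G_\mu$ be the
stabilizer of $\mu$.

A \emph{model} is a finite list $\mathcal M$ of nonempty finite sets $\mu$, no
two of which are translates. Its Hamiltonian, with the temperature absorbed in
the couplings, is
\begin{equation}\label{ham}
\mathcal H=-\sum_{\mu\in\mathcal M}\sum_{x\in G}j_\mu O_{x\mu}.
\end{equation}
The \emph{general model of range $R$} lists, up to translation, all nonempty
subsets of $B_R\times\{1,\dots,\rho\}$. A \emph{pair model} lists only sets with
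one or two elements.

For small couplings the Gibbs state is unique and the correlations
$g_\mu=\langle O_\mu\rangle$ are analytic. The matrix
$\partial g_\mu/\partial j_\nu=\sum_x\mathrm{Cov}(O_\mu,O_{x\nu})$ is symmetric,
and at $j=0$ it is diagonal with entries $|G_\mu|$. Hence there is a function
$P(j)$, the pressure, with $P(0)=\rho\log2$ and
$\partial P/\partial j_\mu=g_\mu$, and the map $j\mapsto g$ is invertible near
$0$. The entropy and the solution of the inverse problem are
\begin{equation}\label{legendre}
s(g)=P(j)-\sum_\mu j_\mu g_\mu,\qquad j_\mu=-\frac{\partial s}{\partial g_\mu}.
\end{equation}
On $\mathbb Z^d$ these are the usual quantities per unit cell. On a nonamenable
lattice they are the bulk quantities familiar from the Bethe lattice.

An analytic function of several variables is \emph{differentially algebraic}
(DA) if it and all its partial derivatives generate a field of finite
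transcendence degree over $\mathbb C$. The class contains the algebraic,
elementary and holonomic functions, among them Onsager's free energy, as well as
the Painlev\'e transcendents. It is closed under composition, inversion and
taking primitives. A group is \emph{virtually free} if it has a free subgroup of
finite index.

\begin{theorem}\label{main}
Let $G$ be an infinite finitely presented group.

(a) If $G$ is virtually free, then for every $\rho$ every model is contained in
one whose entropy is given by formula \eqref{entropy} below. For every model the
$e^{j_\mu}$ are algebraic functions of the correlations, and the entropy is DA.

(b) If $G$ is not virtually free, then for $\rho=1$ and all sufficiently large
$R$ the entropy of the general model of range $R$ is not DA. Moreover, for some
$\rho$ there is a pair model whose entropy is not DA.
\end{theorem}

Let $\{p,q\}$ be the tessellation by regular $p$-gons with $q$ of them at each
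vertex. It is hyperbolic when $(p-2)(q-2)>4$. Its vertex set has the form
$G\times\{1,\dots,\rho\}$, where $G$ is a torsion-free subgroup of finite index
in its symmetry group.

\begin{theorem}\label{hyp}
Let $p,q\ge3$ be integers with $(p-2)(q-2)>4$. Consider the Ising model on the
vertices of $\{p,q\}$ with nearest-neighbour coupling $j$ and field $h$. The
magnetization $m(j,h)$ and its derivatives with respect to $j$ are algebraically
independent over $\mathbb C(e^j,e^h)$. In particular the entropy, as a function
of the magnetization and the nearest-neighbour correlation, is not DA.
\end{theorem}

Both theorems concern functions defined near infinite temperature, but the
obstructions appear in a strong field. We identify a configuration with its set
$X$ of minus spins and give a finite $X$ the weight
\begin{equation}\label{weight}
z^{|X|}\prod_{i=1}^k w_i^{N_i(X)} .
\end{equation}
Here $N_i(X)$ counts the occurrences of the translates of a local event which
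does not occur for $X=\varnothing$. Let $Z_\Lambda[f]$ be the sum of $f(X)$
times \eqref{weight} over $X\subset\Lambda$. For a local function $f$ the limit
$\langle f\rangle=\lim_\Lambda Z_\Lambda[f]/Z_\Lambda[1]$ is holomorphic on a
connected neighbourhood $\Omega$ of the whole hyperplane $z=0$ in
$\mathbb C^{k+1}$. Thus hard constraints $w_i=0$ are allowed. The next lemma is
proved in the Appendix.

\begin{lemma}\label{closure}
(i) The entropy is DA if and only if all the functions $j_\mu(g)$ are DA, and if
and only if $P$ is DA. This property passes to sublists of $\mathcal M$.

(ii) Suppose that $P$ is DA. Suppose also that $f$, the single spins and the
indicators of the counted events are linear combinations of $1$ and the
$O_{x\mu}$, $\mu\in\mathcal M$. Then $\langle f\rangle$ is DA on $\Omega$, and
so is any function obtained from it by differentiation and rational
substitutions.
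\end{lemma}

Throughout, $\theta=u\,\partial/\partial u$. For a polynomial
$Q(Y_0,\dots,Y_D)$ we write $Q[y]=Q(y,\theta y,\dots,\theta^Dy)$ and
$\partial_iQ=\partial Q/\partial Y_i$. If $y$ is DA and $u$ is one of its
variables, then $Q[y]=0$ for some nonzero $Q$ with \emph{constant} coefficients.
Such an equation survives any specialization of the other variables.

\section{Inversion formula on tree-like lattices}\label{inversion}

A finitely generated virtually free group $G$ acts without edge inversions on a
locally finite tree $T$, with finite stabilizers and finitely many orbits
\cite{kps}. Fix a finite subtree $T_0$. To each vertex or edge $c$ of $T$ we
associate the finite block
\[
\Lambda_c=\{x\in G:\ c\text{ belongs to }xT_0\}\times\{1,\dots,\rho\}.
\]
Then $\Lambda_{xc}=x\Lambda_c$, and the block of an edge is the intersection of
the blocks of its ends. The blocks containing a spin at $x$ are those of the
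subtree $xT_0$. Let $\mathcal M$ list the nonempty subsets of blocks up to
translation. Any given model is contained in $\mathcal M$ once $T_0$ is large
enough.

The entropy of $\mathcal M$ is
\begin{equation}\label{entropy}
s(g)=\sum_{v}\frac{S(\Lambda_v)}{|G_v|}
-\sum_{\epsilon}\frac{S(\Lambda_\epsilon)}{|G_\epsilon|},
\end{equation}
where $v$ and $\epsilon$ run over representatives of the orbits of vertices and
edges, and
\[
S(\Lambda)=-\sum_\tau p_\Lambda(\tau)\log p_\Lambda(\tau),\qquad
p_\Lambda(\tau)=2^{-|\Lambda|}\sum_{\mu\subset\Lambda}g_\mu O_\mu(\tau).
\]
Here $\tau$ runs over the spin configurations of $\Lambda$, $g_\varnothing=1$
and $g_{x\mu}=g_\mu$.

To derive \eqref{entropy}, suppose that all the $p_{\Lambda_v}$ are positive.
For a finite subtree of $T$ consider
$\prod_vp_{\Lambda_v}/\prod_\epsilon p_{\Lambda_\epsilon}$, the products being
over its vertices and edges. Summing over the spins which belong only to the
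block of a leaf removes that leaf and its edge. These expressions are therefore
consistent probability distributions. They define a $G$-invariant measure with
marginals $p_{\Lambda_v}$, which is a Gibbs state for
$-\mathcal H=\sum_v\log p_{\Lambda_v}-\sum_\epsilon\log p_{\Lambda_\epsilon}$,
with sums over all of $T$. Put
$L_c(\mu)=2^{-|\Lambda_c|}\sum_\tau O_\mu(\tau)\log p_{\Lambda_c}(\tau)$.
Comparing the coefficient of $O_\mu$ with \eqref{ham} gives the inversion formula
\begin{equation}\label{invformula}
j_\mu=\frac1{|G_\mu|}\Big(\sum_{v:\,\Lambda_v\supset\mu}L_v(\mu)
-\sum_{\epsilon:\,\Lambda_\epsilon\supset\mu}L_\epsilon(\mu)\Big).
\end{equation}

Now let $\mu'$ range over the translates of $\mu$. Both \eqref{invformula} and
minus the $g_\mu$-derivative of \eqref{entropy} equal the sum of
$\pm L_c(\mu')/|G_c\cap G_{\mu'}|$ over the orbits of pairs $(c,\mu')$ with
$\mu'\subset\Lambda_c$, the sign being plus for vertices and minus for edges.
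For small $g$ the couplings \eqref{invformula} are small, so the measure just
constructed is the unique Gibbs state. Hence \eqref{entropy} has the same
gradient as the entropy \eqref{legendre}. At $g=0$ the same double counting,
applied to single spins, shows that \eqref{entropy} equals $\rho\log2$ times the
Euler characteristic of $T_0$, which is $1$. This proves \eqref{entropy}.

By \eqref{invformula} each $e^{j_\mu}$ is a product of rational powers of affine
functions of $g$. So the $g_\mu$ are algebraic in the $e^{j_\nu}$. This remains
true when some couplings are set to zero, and the local inverse of an algebraic
map is algebraic. With Lemma \ref{closure}(i), this proves Theorem
\ref{main}(a).

\section{Simple examples}\label{examples}

For $G=\mathbb Z$ and $\rho=1$ let $T_0$ be a path with $R$ vertices. Then
\eqref{entropy} is the entropy of $R$ consecutive spins minus that of $R-1$,
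which is the formula of \cite{gt}. The Bethe lattice of degree $q$ is the free
product of $q$ groups of order two. Let $T$ be its barycentric subdivision and
$T_0$ the star of a site. If all bonds have the same correlation, we obtain
Bethe's expression $s=\frac q2S(\text{bond})-(q-1)S(\text{site})$.

In the opposite direction we use a classical consequence of Hurwitz's recursion
\cite{hurwitz,ss}. Arguments of this kind were applied to Ising droplets in
\cite{lt1}.

\begin{lemma}\label{degree}
Let $y=\sum_{n\ge0}c_n(a)u^n$, with polynomials $c_n$, satisfy $Q[y]=0$ for a
nonzero $Q$ with constant coefficients. Then $\deg c_n\le Cn$ for some $C$ and
all $n\ge1$.
\end{lemma}

\begin{proof}
Take $Q$ of minimal degree, so that the series $\partial_iQ[y]$ are not all
zero. Let $\nu$ be their least order in $u$ and put
$\ell(n)=\sum_in^i\,[u^\nu]\partial_iQ[y]\in\mathbb C[a]$. Choose $M>\nu$ such
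that $\ell(n)\ne0$ for $n>M$. Taylor's formula at $y_{<n}=\sum_{k<n}c_ku^k$ gives
\[
\ell(n)\,c_n=-[u^{n+\nu}]\,Q[y_{<n}],\qquad n>M .
\]
The right side is a linear combination of products $c_{n_1}\cdots c_{n_k}$ with
$k\le\deg Q$, all $n_i<n$, and $\sum n_i=n+\nu$. In each product
$\sum_i\max(n_i-M,0)\le n-1-M$. This is clear if at most one $n_i$ exceeds $M$,
and otherwise the sum is at most $n+\nu-2M$. Choose $C\ge0$ with
$C\ge\deg Q\cdot\deg c_k$ for all $k\le M$. Induction gives
$\deg c_n\le C(n-M)$ for $n>M$.
\end{proof}

As an illustration, take the product of a tree of even degree $q\ge4$ with a
line, with nearest-neighbour coupling $j$ and field $h$. Put $u=e^{-2j}$ and
$z=e^{-2h}$. The cluster expansion gives
\begin{equation}\label{mayer}
\frac{1-m}2=\sum_{X\ni o}u^{b(X)}z^{|X|}+\cdots .
\end{equation}
The sum is over finite connected sets containing a given vertex $o$, and $b(X)$
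is the number of edges leaving $X$. The omitted terms are multiples of products
of two or more weights $u^{b(X)}z^{|X|}$ of connected sets.

If $X$ meets $k$ copies of the tree and $k'$ copies of the line, then
$b(X)-(q-2)|X|\ge2k+2k'\ge4|X|^{1/2}$. Equality holds for the product of a
subtree and an interval with $L$ vertices each. In the variables $u$ and
$a=zu^{q-2}$, the series \eqref{mayer} thus has polynomial coefficients
$c_n(a)$. Since the omitted terms have degree less than $n^2/16$, we get
$\deg c_{4L}=L^2$, and $m$ is not DA.

This example uses precise knowledge of the optimal droplets. On a general group
we have no such knowledge, and we use the couplings to prescribe their shape.

\section{Lattices which are not tree-like}\label{hills}

We now prove Theorem \ref{main}(b). A group is \emph{one-ended} if removing any
finite set from its Cayley graph leaves exactly one infinite component. By the
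theorems of Stallings and Dunwoody \cite{stallings,dunwoody}, a finitely
presented group is the fundamental group of a finite graph of groups with finite
edge groups and finite or one-ended vertex groups. The vertex groups are again
finitely presented \cite{gl}, and if they are all finite the group is virtually
free \cite{kps}. So our group has a one-ended finitely presented subgroup.

A model supported in a subgroup does not couple different cosets, and therefore
has the same pressure on the subgroup as on the whole group. By Lemma
\ref{closure}(i) we may assume that $G$ itself is one-ended, and it is enough to
find one range for which $P$ is not DA. Until subsection \ref{pairs} we take
$\rho=1$.

\subsection{Admissible configurations}

Fix a finite presentation of $G$ and an integer $N\ge3$ larger than the length
of every relator. A \emph{label} $\lambda$ consists of a \emph{phase} in
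$\mathbb Z/N\mathbb Z$ and two bits, which say whether it is a \emph{peak} and
whether it is \emph{marked}.

For each label choose a finite set $A_\lambda\subset G$ with trivial stabilizer,
the cardinalities being distinct odd primes. This is possible because a set of
odd prime cardinality with nontrivial stabilizer is a coset, and ceases to be
one when a single element is replaced. Choose $l\ge1$ with all
$A_\lambda\subset B_l$, and set $r=4l$ and $K=4r+1$.

Given a finite $X\subset G$, we call $c\in G$ a \emph{centre} with label
$\lambda$ if $X\cap cB_{3l}=cA_\lambda$. Let $U$ be the set of sites at distance
greater than $r$ from every centre. Let $V$ be the union of the balls of radius
$l+1$ contained in $U$. Sites of $U$ have phase $0$. Any other site $x$ has the
phase of its nearest centre $c$, with ties broken by a fixed ordering of the
elements $x^{-1}c\in B_r$. We impose three rules.
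\begin{itemize}
\item[(A1)] Distinct centres are at distance greater than $r$.
\item[(A2)] $X\setminus V$ is the union of the sets $cA_\lambda$ over the
centres, and adjacent sites of $V$ carry equal spins.
\item[(A3)] The phases of adjacent sites differ by $-1$, $0$ or $1$.
\end{itemize}
By (A3) each oriented edge has an increment in $\{-1,0,1\}$. The sum of the
increments around a relator is divisible by $N$ and smaller than $N$ in absolute
value, so it vanishes. Hence the sum vanishes around every closed path, and the
increments are those of a \emph{height} $H:G\to\mathbb Z$.

The height is constant on each component of $V$. As $V$ is cofinite, it has one
infinite component $V_\infty$ and finitely many finite components, the
\emph{holes}. We normalize $H=0$ on $V_\infty$. We call $X$ \emph{admissible} if
it obeys two more rules.
\begin{itemize}
\item[(A4)] Every centre which is not a peak has a strictly higher centre within
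distance $K$.
\item[(A5)] Every marked centre which is not a peak has a strictly higher marked
centre within distance $K$.
\end{itemize}
Height differences are sums of increments along geodesics, so all five rules are
local. There are thus a ball $W=B_{R_0}$ and a list of \emph{allowed} patterns
$\tau\subset W$, including the empty one, such that $X$ is admissible exactly
when $x^{-1}X\cap W$ is allowed for all $x$.

Conversely, take a finite labelled set $C$ obeying (A1) and (A3)--(A5), and any
union $V'$ of its holes. We claim that
\begin{equation}\label{code}
X=V'\cup\bigcup_{c\in C}cA_{\lambda(c)}
\end{equation}
has exactly the prescribed centres and labels, and is therefore admissible. Each
$c\in C$ is a centre with the right label because $r=4l$. Suppose now that
$X\cap c'B_{3l}=c'A_\lambda$ for some $c'$ and $\lambda$. If $c'A_\lambda$ met
$V'$, a ball of radius $l+1$ contained in $X$ would meet $c'B_l$. Being connected
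and larger than $B_l$, that ball would contain a site at distance $l+1$ from
$c'$, which is impossible. So $c'A_\lambda$ meets one of the sets
$cA_{\lambda(c)}$. These have diameter at most $2l$ and mutual distances greater
than $2l$. It follows that $c'A_\lambda=cA_{\lambda(c)}$, whence
$\lambda=\lambda(c)$ and $c'=c$.

Thus the admissible configurations are exactly those of the form \eqref{code}.
In particular, \emph{each hole can be flipped independently, without changing
the centres, the labels or $V$}.

\subsection{A generating function}

Let $f(X)=\sigma_e$ if $e\in V$ and some marked centre lies in $B_K$, and let
$f(X)=0$ otherwise. Enlarge $W$ so that $X\cap W$ determines $f(X)$, whether $e$
is a centre, and its label. Assume, for a contradiction, that the general model
of range $R_0$ has a DA pressure.

In \eqref{weight} we count, for each nonempty $\tau\subset W$, the sites $x$
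with $x^{-1}X\cap W=\tau$. We give weight zero to the patterns which are not
allowed. We choose the other $w_\tau$ as monomials in three variables $a,u,t$, so
that an admissible $X$ has weight
\[
z^{|X|}\,a^{\#\text{centres}}\,u^{\#\text{marked centres}}\,t^{\#\text{peaks}} .
\]
By (A4) a highest centre is a peak. An admissible $X$ without peaks therefore
has no centres. Then $V=G$, and $X=\varnothing$ by (A2). At $t=0$ we thus have
$Z_\Lambda[1]=1$ and $Z_\Lambda[f]=0$, so that
\begin{equation}\label{psi}
\Psi(z,a,u):=\frac{\partial\langle f\rangle}{\partial t}\Big|_{t=0}
=\sum_Xf(X)\,z^{|X|}a^{\#\text{centres}}u^{\#\text{marked centres}},
\end{equation}
the sum being over the admissible $X$ with exactly one peak. By Lemma
\ref{closure}(ii), $Q[\Psi]=0$ for some nonzero $Q$ with constant coefficients.

By (A4) every centre is joined to the peak by an ascending chain of centres with
steps of length at most $K$. If $f(X)\ne0$, some centre lies in $B_K$. So only
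finitely many terms of \eqref{psi} have a given number of centres, that is,
$\Psi\in\mathbb Z[z,u][[a]]$. We may therefore set $z=1$, and
\[
y=\Psi(1,a,u)=\sum_nc_n(a)u^n
\]
satisfies $Q[y]=0$ as a formal series.

At $z=1$ flipping a hole does not change the weight. If $e$ lies in a hole,
flipping that hole reverses $f$, so these terms cancel. What remains is a sum
over the labelled sets $C$ with one peak for which $e\in V_\infty$ and a marked
centre lies in $B_K$. Each has the positive coefficient $2^{\#\text{holes}}$.

\emph{Each $c_n$ is a polynomial.} Consider such a set $C$ with $n$ marked
centres. By (A5) the peak lies in $B_{Kn}$. Since $H(e)=0$, its height is at
most $Kn$. Let $x\in V_\infty$ be adjacent to a site outside $V$. By the
definition of $V$, there is a centre within distance $r+l+2\le K$ of $x$, and its
height is at least $-K$. An ascending chain from this centre reaches the peak in
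at most $Kn+K$ steps. Hence $x\in B_D$, where $D=Kn+K(Kn+K)+K$.

The infinite component of $G\setminus B_D$ meets $V_\infty$ and contains no such
site $x$. It is therefore contained in $V_\infty$. All centres lie in the
complement of that component, which is a finite set depending only on $n$.

\emph{The degrees grow faster than linearly.} For an integer $L\ge1$ let $C$ be
a maximal subset of $B_{(2r+1)L}$ which contains $e$ and obeys (A1). Every site
of this ball is within distance $r$ of $C$, so $|C|\ge|B_{(2r+1)L}|/|B_r|$. Make
$e$ the only peak, and give $c\in C$ the phase $H(c)$ modulo $N$, where
\[
H(c)=\Big\lfloor L-\frac{|c|}{2r+1}\Big\rfloor .
\]
The centres assigned to two adjacent sites are within distance $2r+1$, so their
values of $H$ differ by at most one. A site outside $U$ which is adjacent to $U$
is assigned a centre with $|c|\ge(2r+1)L-r$, and this centre has $H(c)=0$. So
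(A3) holds, and $H(c)$ is indeed the height of $c$.

To check (A4), let $c\neq e$. If $|c|\le K$, the peak is a higher centre within
distance $K$. Otherwise move $3r+1$ steps from $c$ towards $e$ and take a centre
$c'$ within distance $r$ of the site reached. Then $|c'|\le|c|-(2r+1)$, so $c'$
is higher than $c$, and it is within distance $K$ of $c$.

Finally choose $x\in V_\infty$ adjacent to a site outside $V$, and a centre
within distance $K$ of $x$. Mark an ascending chain from this centre to the
peak, and translate everything by $x^{-1}$. The resulting labelled set
contributes to $y$ and has at most $L+1$ marked centres. All contributions are
positive, so
\[
\max_{1\le n\le L+1}\deg c_n\ \ge\ |B_{(2r+1)L}|/|B_r| .
\]
Lemma \ref{degree} now gives $|B_R|=O(R)$. An infinite group of linear growth is
virtually $\mathbb Z$ \cite{wvd} and has two ends. This contradiction proves the
first assertion of Theorem \ref{main}(b).

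\subsection{Fields and two-spin couplings}\label{pairs}

Let $\rho$ be the number of nonempty allowed patterns. We index the spins by
pairs $(x,\tau)$ and call a minus spin a \emph{particle}. Two distinct particles
$(x,\tau)$ and $(x',\tau')$ exclude each other if $x\tau$ and $x'\tau'$ disagree
on $xW\cap x'W$. In particular a site carries at most one particle.

A finite set $Y$ of particles respecting these exclusions defines
$X=\bigcup_{(x,\tau)\in Y}x\tau$, and $X\cap xW=x\tau$ for each of its
particles. With $n_{x,\tau}\in\{0,1\}$ denoting the occupation numbers, put
\[
E(Y)=\sum_{x,\tau}n_{x,\tau}
\sum_{x'\ne x:\ x'W\cap x\tau\ne\varnothing}\Big(1-\sum_{\tau'}n_{x',\tau'}\Big).
\]
When the exclusions are respected, $E(Y)\ge0$. Equality holds exactly when every
site $x'$ with $x'W\cap X\ne\varnothing$ carries a particle. The sets $Y$ with
$E(Y)=0$ thus correspond bijectively to the admissible $X$.

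Give $Y$ the weight $z^{|Y|}\zeta^{E(Y)}\prod_{(x,\tau)\in Y}w_\tau$ if it
respects the exclusions, and zero otherwise. Here $\zeta\ne0$ and the $w_\tau$
are the monomials chosen above. This is a weight of the form \eqref{weight} in
which only particles and pairs of particles are counted. Suppose that the pair
model containing all these terms has a DA pressure. By Lemma \ref{closure}(ii),
\[
\frac{\partial}{\partial t}\Big|_{t=0}\ \sum_\tau f(\tau)\langle n_{e,\tau}\rangle
\]
satisfies an equation $Q[\,\cdot\,]=0$ with constant coefficients.

The Taylor coefficients of this function in $z$ can be computed in finite
volume. They are polynomials in $\zeta,a,u$, because $E\ge0$. We may therefore
set $\zeta=0$, which gives the series \eqref{psi} with $z^{|Y|}$ in place of
$z^{|X|}$. Setting $z=1$ gives the same series $y$ as before, and the same
contradiction. The proof of Theorem \ref{main} is complete.

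\section{Nearest-neighbour couplings on hyperbolic tessellations}\label{hyperbolic}

On $\{p,q\}$ the degrees in \eqref{mayer} grow linearly, with an irrational
slope. We first give a criterion suited to this situation. It is a differential
analogue of the pseudo-convergent sequences of transcendental type in valuation
theory \cite{kaplansky}.

Fix an irrational $\iota>0$ and call $n-\iota k$ the \emph{value} of the
monomial $u^nz^k$. Distinct monomials have distinct values.

\begin{lemma}\label{edge}
Let $y\in\mathbb C[[u,z]]$ and $\delta\in\mathbb R$. Suppose that infinitely
many monomials of $y$ have value less than $\delta$, but that for each
$t<\delta$ only finitely many have value at most $t$. Then $Q[y]\ne0$ for every
nonzero $Q$ with coefficients in $\mathbb C[u,z]$.
\end{lemma}

\begin{proof}
Let $v(F)$ be the infimum of the values of the monomials of a series $F$, with
$v(0)=+\infty$. All series below have $v>-\infty$, and
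$v(FF')\ge v(F)+v(F')$ and $v(\theta F)\ge v(F)$. For $t<\delta$ let $y_t$ be the
polynomial formed by the terms of $y$ of value at most $t$. For a multi-index
$\beta$ let $Q_\beta=\partial^\beta Q/\beta!$. Call $t<\delta$ \emph{good} for
$Q$ if
\[
v(Q_\beta[y_t])+|\beta|t>v(Q[y_t])\qquad\text{for all }\beta\ne0 .
\]
In that case $Q[y_t]\ne0$. By Taylor's formula there is then $\varepsilon>0$
such that, whenever $v(F-y_t)\ge t$,
\begin{equation}\label{stable}
v(Q[F]-Q[y_t])\ge v(Q[y_t])+\varepsilon,\qquad
v(Q_\beta[F])+|\beta|t\ge v(Q[y_t])+\varepsilon\quad(\beta\ne0).
\end{equation}
Taking $F=y$ gives $Q[y]\ne0$. It remains to show that every nonzero $Q$ has a
good $t$. We use induction on the degree of $Q$ in the $Y_i$, the case of degree
zero being trivial.

Let $Q$ have positive degree, and let $t_i$ be good for $\partial_iQ$ whenever
$\partial_iQ\ne0$. Let $\mathfrak m$ be the monomial of least value occurring in
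the polynomials $\partial_iQ[y_{t_i}]$, and let $v_1$ be its value. Apply
\eqref{stable} to the $\partial_iQ$. We obtain $\varepsilon>0$ and constants
$\lambda_i$, not all zero, such that for every $t\in[\max_it_i,\delta)$
\begin{equation}\label{linear}
v(\partial_iQ[y_t]-\lambda_i\mathfrak m)\ge v_1+\varepsilon,\qquad
v(Q_\beta[y_t])+(|\beta|-1)t\ge v_1+\varepsilon\quad(|\beta|\ge2).
\end{equation}
Fix such a $t$ with $t+\varepsilon>\delta$, and put
$\ell(n)=\sum_i\lambda_in^i$. For $t<t'<\delta$, Taylor's formula and
\eqref{linear} give
\[
Q[y_{t'}]=Q[y_t]+\mathfrak m\,\ell(\theta)(y_{t'}-y_t)
+\text{terms of value greater than }v_1+\delta .
\]
Infinitely many monomials $u^nz^k$ of $y$ have value in $(t,\delta)$, and only
finitely many of them share a given $n$. Choose one for which $\ell(n)\ne0$ and
$\mathfrak mu^nz^k$ does not occur in the polynomial $Q[y_t]$. Take $t'<\delta$
larger than its value. Then $\mathfrak mu^nz^k$ occurs in $Q[y_{t'}]$, so
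$v(Q[y_{t'}])<v_1+t'$. On the other hand, \eqref{linear} at $t'$ gives
$v(Q_\beta[y_{t'}])+|\beta|t'\ge v_1+t'$ for all $\beta\ne0$. Hence $t'$ is good
for $Q$.
\end{proof}

We turn to the geometry. Put $d=(p-2)(q-2)>4$ and $\omega=\sqrt{1-4/d}$. The
number $\omega$ is irrational, since $d(d-4)=(d-2)^2-4$ is not a square. The
isoperimetric constant of $\{p,q\}$ is $\iota=(q-2)\omega$ \cite{hjl,hs}. The
weight $u^{b(X)}z^{|X|}$ of a finite set of vertices has value
\[
\Delta(X)=b(X)-\iota|X| .
\]
The following lemma refines the duality argument of \cite{hjl} by keeping track
of the bounded terms.

\begin{lemma}\label{iso}
There are numbers $0<\delta_1<\delta$ such that:
(i) $\Delta(X)\ge\delta_1$ for every finite nonempty $X$;
(ii) for each $t<\delta$, the sets with $\Delta(X)\le t$ have bounded size;
(iii) there are arbitrarily large connected sets with $\Delta(X)<\delta$.
\end{lemma}

\begin{proof}
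A finite set $Y$ of faces is a set of vertices of the dual tessellation
$\{q,p\}$. Let $b^*(Y)$ be its number of boundary edges, and put
$\Delta^*(Y)=b^*(Y)-(p-2)\omega|Y|$. Define
\[
\gamma=\tfrac12(q-2)(1-\omega),\qquad \Phi(x)=2+\gamma(x+2),
\]
and define $\gamma^*$ and $\Phi^*$ by replacing $q$ with $p$. Let
$\delta_k=\Phi\circ\Phi^*\circ\Phi\circ\cdots(0)$, with $k$ alternating maps.
Both maps are increasing and positive at $0$, and
$\gamma\gamma^*=(1-\omega)/(1+\omega)<1$. So $\delta_k$ increases strictly to a
finite limit $\delta$.

Suppose that $X$ contains all vertices of the faces in $Y$. Using
$d(1-\omega^2)=4$, one checks the identity
\begin{equation}\label{step}
\Delta(X)=\Phi(\Delta^*(Y))+\eta_1+\gamma\eta_2,
\end{equation}
where
\[
\eta_1=b(X)-(q-2)|X|+2|Y|-2,\qquad \eta_2=2|X|-(p-2)|Y|-b^*(Y)-2 .
\]
Let $\mathcal K$ be the complex formed by $X$, the edges with both ends in $X$,
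and the faces in $Y$. Let $\mathcal K'$ be the union of the closed faces in $Y$,
and $X'$ its vertex set. These complexes have $(q|X|-b(X))/2$ and
$(p|Y|+b^*(Y))/2$ edges. In terms of Euler characteristics, therefore,
\[
\eta_1=2(\chi(\mathcal K)-1),\qquad \eta_2=2(|X|-|X'|+\chi(\mathcal K')-1).
\]
For a finite planar complex, $\chi$ is the number of components minus the number
of bounded complementary regions. All of this also holds with the two
tessellations exchanged.

If $Y$ is nonempty and connected and $X=X'$, both complexes are connected. Then
$\eta_1,\eta_2\le0$, and $\Delta(X)\le\Phi(\Delta^*(Y))$. A single vertex has
$\Delta=q-\iota=\delta_1$. Starting from it, pass alternately to all incident
faces and to all their vertices. This gives strictly growing connected sets with
$\Delta\le\delta_{2k+1}<\delta$, which proves (iii).

Call a finite set \emph{full} if its complement has no finite component. Adding
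the finite components of the complement to $X$ does not increase $\Delta$. So it
suffices to prove (i) and (ii) for full nonempty $X$. Let $Y$ be the set of faces
all of whose vertices lie in $X$.

Every other face has a vertex outside $X$, which is joined to infinity by a path
avoiding $X$. The faces touching this path are not in $Y$. Consequently $Y$ is
full, and neither $\mathcal K$ nor $\mathcal K'$ has a bounded complementary
region. Thus $\eta_1,\eta_2\ge0$. This includes the case $Y=\varnothing$, where
$\eta_2=2|X|-2$.

Repeat the construction, alternating between the two tessellations. After two
steps only vertices with all their neighbours in $X$ remain. So the empty set is
first reached after some finite number $k\ge1$ of steps. Iterating \eqref{step}
expresses $\Delta(X)$ as $\delta_k$ plus a combination of the nonnegative numbers
$\eta_1,\eta_2$ of the successive steps, with positive coefficients depending
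only on the step. This proves (i).

If $\Delta(X)\le t<\delta$, then $k$ is bounded, and hence so are all the numbers
$\eta_2$. The inequality $2|X|\le2p|Y|+2+\eta_2$ and its dual, applied $k$ times,
then bound $|X|$. This proves (ii).
\end{proof}

To prove Theorem \ref{hyp}, let $y(u,z)$ be the series \eqref{mayer} for
$\{p,q\}$. Each of its monomials is a product of weights of connected sets, and
its value is the sum of their $\Delta$. By (i) and (ii), only finitely many
monomials have value at most $t$ when $t<\delta$.

Consider a product of two or more weights with value less than $\delta$. It has
boundedly many factors, each with $\Delta<\delta-\delta_1$. By (ii), such
products yield only finitely many monomials. By (iii), the first sum in
\eqref{mayer} yields infinitely many monomials of value less than $\delta$, all
with positive coefficients. So infinitely many of these occur in $y$, and Lemma
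\ref{edge} applies.

Thus $y,\theta y,\theta^2y,\dots$ are algebraically independent over
$\mathbb C(u,z)$, and hence over its algebraic extension $\mathbb C(e^j,e^h)$.
We have $\partial/\partial j=-2\theta$, and $m$ is analytic in a neighbourhood of
the line $j=0$, which joins the origin to the region of strong fields. This
proves the assertion about $m$. Finally, $m$ is the $h$-derivative of the
pressure per spin. So neither the pressure nor its Legendre transform is DA.

\section{Conclusions}\label{conclusions}

Among finitely presented groups, the closed-form solution of the inverse Ising
problem for chains extends to the virtually free groups and to no others. There
is no intermediate case. Either all finite-range models are inverted by
algebraic functions and logarithms, or some pair model cannot be inverted even
by differentially algebraic functions. By the theorem of Muller and Schupp
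\cite{ms,dunwoody}, the first alternative holds exactly when the word problem of
the group is context-free. Regular hyperbolic tessellations fall on the other
side already for the nearest-neighbour model in a field, although the Bethe
lattice is their limit as $p\to\infty$.

Theorem \ref{main}(b) leaves room for solvable subfamilies, such as Onsager's.
Neither theorem excludes formulas built from functions outside the DA class,
such as the Gamma function or general infinite products. Finite presentability
was used to find a one-ended subgroup and to integrate the height, and we do not
know whether the dichotomy holds for all finitely generated groups. It also
remains open whether pair couplings with one spin per site always suffice.

\appendix
\section{Expansions and closure properties}

We use two standard consequences of Dobrushin's uniqueness theorem and of the
cluster expansion \cite{georgii,kp}. Both hold on any graph of bounded degree.

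First, every choice of couplings consisting only of fields has a neighbourhood
in which the Gibbs state is unique. In this neighbourhood local expectations are
analytic, and their derivatives are given by convergent sums of covariances.

Second, consider the weights \eqref{weight}. Group the minus spins into
polymers, joining two spins when they belong to the support of a counted event.
The weight factorizes over polymers. A polymer of $n$ spins has weight at most
$\xi^n$ in modulus, where $\xi=|z|\max(1,|w_1|,\dots,|w_k|)^C$ and $C$ depends
only on the events. For small $\xi_0$, the criterion of \cite{kp} therefore holds
on the connected set $\Omega=\{\xi<\xi_0\}$. On this set
$Z_\Lambda[f]/Z_\Lambda[1]$ converges locally uniformly, and each Taylor
coefficient in $z$ is eventually independent of $\Lambda$. For positive
parameters the limit is an expectation in a Gibbs state. For the density of
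minus spins in a nearest-neighbour model the expansion has the form
\eqref{mayer}.

\begin{proof}[Proof of Lemma \ref{closure}]
Sums, products and derivatives of DA functions are clearly DA, and algebraic
relations among derivatives persist under analytic continuation. Suppose that
$F$ and the components of an analytic map $\varphi$ are DA. The derivatives of
$F\circ\varphi$ are polynomials in the $(\partial^\alpha F)\circ\varphi$ and the
derivatives of $\varphi$. Every relation with constant coefficients among the
$\partial^\alpha F$ also holds among the $(\partial^\alpha F)\circ\varphi$. Hence
$F\circ\varphi$ is DA. This covers restrictions and rational substitutions.

By \eqref{legendre}, $s$ is DA exactly when all the $j_\mu(g)$ are. The
operators $\partial/\partial g_\mu$ are combinations of the
$\partial/\partial j_\nu$ whose coefficients are the entries of the inverse
Hessian of $P$. So $s$ and its derivatives are rational functions of $j$, $P$ and
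the derivatives of $P$. The converse holds in the same way. This proves (i),
since passing to a sublist restricts $P$ to a subspace.

For (ii), the $g_\mu$ are DA near $j=0$. By continuation they are DA near every
choice of couplings consisting only of fields. For positive $(z,w)$ the weights
\eqref{weight} define a Hamiltonian \eqref{ham} whose couplings are linear in
$\log z$ and the $\log w_i$. Near a point of $\Omega$ with $z>0$ and all $w_i=1$,
the function $\langle f\rangle$ is thus an affine combination of the $g_\mu$,
composed with a DA map. It is DA there, and hence on all of $\Omega$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{sessak} V. Sessak and R. Monasson, J. Phys. A \textbf{42}, 055001 (2009).
\bibitem{nguyen} H. C. Nguyen, R. Zecchina and J. Berg, Adv. Phys. \textbf{66}, 197 (2017).
\bibitem{gt} G. Gori and A. Trombettoni, \emph{Inverse Ising problem for
one-dimensional chains with arbitrary finite-range couplings}, J. Stat. Mech.
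(2011) P10021, arXiv:1109.5529.
\bibitem{lauritzen} S. L. Lauritzen, \emph{Graphical Models} (Oxford University Press, 1996).
\bibitem{mastromatteo} I. Mastromatteo, J. Stat. Phys. \textbf{150}, 658 (2013).
\bibitem{gms} D. Geiger, C. Meek and B. Sturmfels, Ann. Statist. \textbf{34}, 1463 (2006).
\bibitem{bowen} L. Bowen, Ergodic Theory Dynam. Systems \textbf{30}, 1629 (2010).
\bibitem{seward} B. Seward, Ergodic Theory Dynam. Systems \textbf{34}, 263 (2014).
\bibitem{gjmp} A. J. Guttmann, I. Jensen, J.-M. Maillard and J. Pantone,
\emph{Is the full susceptibility of the square-lattice Ising model a
differentially algebraic function?}, arXiv:1607.04168.
\bibitem{lt1} R. Luo and J. Tian, \emph{Droplets obstruct Onsager-type solutions
of the Ising model in a magnetic field}, arXiv:2610.20569.
\bibitem{lt2} R. Luo and J. Tian, \emph{Galois conjugation, droplet growth, and
the differential transcendence of the Ising model in nonzero field},
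arXiv:2611.08033.
\bibitem{tu} Z. C. Tu, \emph{Cyclotomic resonances and generic non-D-finiteness
of the three-dimensional Ising model}, arXiv:2611.37518.
\bibitem{llqs} J. Li, Y. Li, Y. Qi and H.-Y. Sun, \emph{Differential
transcendence and non-holonomicity of the three-dimensional Ising model},
arXiv:2612.02396.
\bibitem{rietman} R. Rietman, B. Nienhuis and J. Oitmaa, J. Phys. A \textbf{25}, 6577 (1992).
\bibitem{krcmar} R. Krcmar, A. Gendiar, K. Ueda and T. Nishino, J. Phys. A \textbf{41}, 125001 (2008).
\bibitem{cohen} D. B. Cohen, Adv. Math. \textbf{308}, 599 (2017).
\bibitem{hjl} O. H\"aggstr\"om, J. Jonasson and R. Lyons, Ann. Probab. \textbf{30}, 443 (2002).
\bibitem{hs} Y. Higuchi and T. Shirai, Interdiscip. Inform. Sci. \textbf{9}, 221 (2003).
\bibitem{kps} A. Karrass, A. Pietrowski and D. Solitar, J. Austral. Math. Soc. \textbf{16}, 458 (1973).
\bibitem{hurwitz} A. Hurwitz, Ann. Sci. \'Ecole Norm. Sup. (3) \textbf{6}, 327 (1889).
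\bibitem{ss} Y. Sibuya and S. Sperber, Ann. of Math. \textbf{113}, 111 (1981).
\bibitem{stallings} J. Stallings, \emph{Group Theory and Three-Dimensional
Manifolds} (Yale University Press, 1971).
\bibitem{dunwoody} M. J. Dunwoody, Invent. Math. \textbf{81}, 449 (1985).
\bibitem{gl} V. Guirardel and G. Levitt, \emph{JSJ Decompositions of Groups},
Ast\'erisque \textbf{395} (2017).
\bibitem{wvd} A. J. Wilkie and L. van den Dries, Arch. Math. \textbf{42}, 391 (1984).
\bibitem{kaplansky} I. Kaplansky, Duke Math. J. \textbf{9}, 303 (1942).
\bibitem{ms} D. E. Muller and P. E. Schupp, J. Comput. System Sci. \textbf{26}, 295 (1983).
\bibitem{georgii} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}
(de Gruyter, 1988).
\bibitem{kp} R. Koteck\'y and D. Preiss, Commun. Math. Phys. \textbf{103}, 491 (1986).
\end{thebibliography}

\end{document}
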